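# HOLDING TIMES THAT DEPEND ON THE NEXT STATE: SHARP LIMITS FOR DISCOUNTING IN SEMI-MARKOV CONTROL MODELS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We consider semi-Markov control models (SMCMs) on Borel spaces in which the law of a holding time may depend on the state entered next. Vega-Amaya [12] works in this generality and approaches average optimality through the discounted equation

$$W(x)=\min_{a\in A(x)}\Big\{C_\alpha(x,a)+\Delta_\alpha(x,a)\int W(y)Q(dy|x,a)\Big\},\tag{1.1}$$

where $\Delta_\alpha(x,a)$ is the mean discount factor over a holding time. The equation multiplies the mean discount factor by the mean future cost. This is exact when the holding time and the next state are conditionally independent. Without such a hypothesis, the minimizers in (1.1) need not be discount optimal, contrary to [12, Theorem 4.5]. Yet (1.1) uses only the two marginal laws, which are all that the average cost depends on. We ask how far its use can be justified, and obtain two sharp answers under the regularity and continuity assumptions of [12].

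The first concerns the discounted cost. Suppose that there are at most $N$ states, no lump costs, and cost rates in $[0,1]$. Suppose also that each holding time is within $r$ of its mean and has variance at most $b$ times its mean, where $0<b\le r$. As the discount rate $\alpha$ tends to zero, the worst-case loss of a minimizer in (1.1) is

$$(1+o(1))\,\ell\,\big(1-e^{-(N-1)r/\ell}\big),\qquad \ell=\sqrt{b/(2\alpha)},$$

uniformly in $2\le N\le\infty$. When arbitrarily large finite action sets are allowed, no policy computed from the marginal laws has an asymptotically smaller worst-case loss. Thus the loss tends to $(N-1)r$ for fixed $N$, and it grows like $\alpha^{-1/2}$ on infinite state spaces.

The second concerns the average cost (expected cost over expected time), with unbounded costs and a uniformly integrable family of holding time laws. Here the inexact equation is the reliable one. Pointwise bounded relative values for (1.1) always give an average optimal stationary policy, provided some policy has finite average cost. The same implication for the true discounted values holds for all models over the family if and only if its laws vanish on a common neighbourhood of zero. In particular, it fails when all holding times are exponential with mean one.

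The vanishing discount method was developed for Markov models in [5,10,3], among other works, and for denumerable SMCMs in [11]. For SMCMs under stability conditions, see [6]. The two extreme orders in our upper bound, $N$ and $\alpha^{-1/2}$, are those suggested by entrywise perturbation theory [8] and by Pinsker's inequality. We know of no earlier result giving the constant, the transition between these orders, the minimax lower bound, or the dichotomy for the average cost. Our extremal model uses the counter with sticky ends that Hellman and Cover [4] introduced for testing with finite memory (see [1] for a survey). Wilson [13] studied such counters under geometric termination, with exit probabilities of the square-root order used here. Our upper bound uses a discrete form of Tanaka's formula, akin to the balance of flows across cuts in [4].

Sections 2 and 3 describe the model and the criteria. Sections 4 and 5 treat the discounted and the average cost. The Appendix contains the proofs of Lemmas (3.2) and (4.3).

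## 2. The semi-Markov control model

We use the model of [12]. The state space $X$ and the action space $A$ are Borel spaces. The set $K=\{(x,a):a\in A(x)\}$ of admissible pairs is Borel and contains the graph of a measurable map. If action $a$ is chosen in state $x$, the next state $y$ has law $Q(\cdot|x,a)$. Given $y$, the holding time $\delta\geq0$ has law $F(\cdot|x,a,y)$. A lump cost $D(x,a)\ge0$ is paid at once, and a cost accrues at rate $d(x,a)\ge0$ during the holding time. All these objects are measurable.

Write $x_n,a_n,\delta_{n+1}$ for the successive states, actions and holding times, and $T_n=\delta_1+\dots+\delta_n$. A policy $\pi$ chooses $a_n$, possibly at random, as a function of $(x_0,a_0,\dots,x_n)$. The holding times are conditionally independent given all states and actions. The set of stationary policies, that is, of measurable $f$ with $f(x)\in A(x)$, is denoted by $\mathbb F$.

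The marginal law of the holding time is

$$H(\cdot|x,a)=\int F(\cdot|x,a,y)\,Q(dy|x,a),$$

and its mean is $\tau(x,a)$. For $\alpha>0$ put

$$\Delta_\alpha(x,a,y)=\int e^{-\alpha t}F(dt|x,a,y),\qquad \Delta_\alpha(x,a)=\int e^{-\alpha t}H(dt|x,a),$$

and $\tau_\alpha(x,a)=[1-\Delta_\alpha(x,a)]/\alpha$. The **marginal data** of the model are $(X,A,K,Q,H,D,d)$.

The following are Assumptions (2.3) and (4.1) of [12]. They are in force throughout.

*Assumption* (2.1). There are $\theta_0,\varepsilon_0>0$ with $H((\theta_0,\infty)|x,a)\ge\varepsilon_0$ on $K$.

*Assumption* (2.2). For every $x\in X$, as functions of $a\in A(x)$:

a. $D$ and $d$ are lower semicontinuous (l.s.c.), and $D$ has compact sublevel sets;

b. $\int v(y)Q(dy|x,a)$ is continuous for every bounded measurable $v$;

c. $F([0,t]|x,a,y)$ is continuous for all $t$ and $y$.

Assumption (2.1) gives $\inf_K\tau>0$ and $\sup_K\Delta_\alpha<1$. Assumption (2.2) holds whenever the action sets are finite.

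## 3. Performance criteria

Let $C_\alpha=D+\tau_\alpha d$, $C=D+\tau d$ and $Z_n=\sum_{k<n}C(x_k,a_k)$. The **average cost** and the **discounted cost** are

$$\phi(\pi,x)=\limsup_n\frac{E_x^\pi Z_n}{E_x^\pi T_n},\qquad V_\alpha(\pi,x)=E_x^\pi\sum_{n\ge0}e^{-\alpha T_n}C_\alpha(x_n,a_n).$$

We also introduce the **decoupled cost**

$$W_\alpha(\pi,x)=E_x^\pi\sum_{n\ge0}\Big[\prod_{k<n}\Delta_\alpha(x_k,a_k)\Big]C_\alpha(x_n,a_n).$$

The infima over $\pi$ are denoted by $\phi(x)$, $V_\alpha(x)$ and $W_\alpha(x)$, and $j^*=\inf_x\phi(x)$. A policy is optimal for a criterion if it attains the infimum at every $x$.

*Remark* (3.1). The function $W_\alpha$ is the discounted cost of the **decoupled model**, obtained by replacing $F$ with $H$. Since $E_x^\pi T_n=\sum_{k<n}E_x^\pi\tau(x_k,a_k)$, both $\phi$ and $W_\alpha$ depend only on the marginal data.

LEMMA (3.2).

a. *For $v\ge0$ measurable, $\int\Delta_\alpha(x,a,y)v(y)Q(dy|x,a)$ is l.s.c. in $a$. It is continuous if $v$ is bounded. The decoupled model satisfies Assumption (2.2).*

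b. *The function $V_\alpha$ is measurable and satisfies*

$$V_\alpha(x)=\min_{a\in A(x)}\Big\{C_\alpha(x,a)+\int\Delta_\alpha(x,a,y)V_\alpha(y)Q(dy|x,a)\Big\}.\tag{3.3}$$

*Some $f\in\mathbb F$ attains the minimum for all $x$, and every such $f$ is optimal. The same holds for $W_\alpha$ and equation (1.1).*

## 4. The discounted case

Fix $0<b\le r$. For $2\le N\le\infty$, let $\mathcal M_N$ be the class of SMCMs with at most $N$ states, $D\equiv0$ and $0\le d\le1$, such that for every $(x,a)\in K$ the mean $\tau(x,a)$ is finite and, under $H(\cdot|x,a)$,

$$|\delta-\tau(x,a)|\le r\ \text{ a.s.},\qquad \operatorname{Var}\delta\le b\,\tau(x,a).\tag{4.1}$$

For $N=\infty$, any Borel state space is allowed. The restriction $b\le r$ loses nothing, because the first condition gives $\operatorname{Var}\delta=E[\delta(\delta-\tau)]\le r\tau$.

We study three quantities.

- The value error $e_N(\alpha)$ is the supremum of $|V_\alpha(x)-W_\alpha(x)|$ over models in $\mathcal M_N$ and states $x$.
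- The loss $L_N(\alpha)$ is the supremum of $V_\alpha(f,x)-V_\alpha(x)$ over models in $\mathcal M_N$, states $x$, and minimizers $f\in\mathbb F$ in (1.1) with $W=W_\alpha$.
- The minimax loss $L_N^*(\alpha)$ is the supremum, over marginal data of models in $\mathcal M_N$ and states $x$, of
$$\inf_\pi\ \sup\ [V_\alpha(\pi,x)-V_\alpha(x)].$$
The inner supremum is over the models with the given marginal data.

Put

$$\ell=\sqrt{b/(2\alpha)},\qquad \Phi_N=\ell\big(1-e^{-(N-1)r/\ell}\big),\qquad\Phi_\infty=\ell.$$

In this section and in the Appendix, $O(\cdot)$ and $o(\cdot)$ refer to $\alpha\downarrow0$ and depend only on $b$ and $r$, unless stated otherwise.

THEOREM (4.2). *Each of $2e_N(\alpha)$, $L_N(\alpha)$ and $L_N^*(\alpha)$ equals $(1+o(1))\Phi_N$, uniformly in $2\le N\le\infty$.*

The proof rests on two lemmas. The first is proved in the Appendix.

LEMMA (4.3). *For every model in $\mathcal M_N$, every $f\in\mathbb F$ and every $x$,*

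$$|V_\alpha(f,x)-W_\alpha(f,x)|\le\big(\tfrac12+O(\alpha^{1/12})\big)\Phi_N .$$

LEMMA (4.4). *For each finite $N\ge2$ and each small $\alpha$, there are two one-action models in $\mathcal M_N$ with the same marginal data and a state $0$ at which their discounted costs $V^+,V^-$ and their common decoupled cost $W$ satisfy*

$$V^\pm(0)-W(0)=\pm\big(\tfrac12+o(1)\big)\Phi_N .$$

*Proof.* Let $\tau=r^2/b\ge r$, and let $H$ be uniform on $\{\tau-r,\tau+r\}$ in every state. Then (4.1) holds. Put

$$\beta=e^{-\alpha\tau}\cosh\alpha r,\qquad q=1-\beta,\qquad\theta=\tanh\alpha r.$$

Define $\lambda\in(0,1)$ by $\lambda+\lambda^{-1}=2/\beta$, and let $\eta=1-\lambda$. Then

$$\beta\eta^2=2q\lambda,\qquad q\sim\alpha\tau,\qquad \eta\sim-\log\lambda\sim r/\ell.\tag{4.5}$$

The states are the integers from $-n_1$ to $n_2$, where $n_1=\lfloor(N-1)/2\rfloor$ and $n_2=\lceil(N-1)/2\rceil$. At each stage a fair sign $\xi$ is drawn. From an interior state $j$ the system moves to $j+\xi$. From an end state it moves one step inward with probability $\eta$ if $\xi$ points inward; in all other cases it stays. This defines $Q$.

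In the model with superscript $\pm$ the holding time is $\delta=\tau\mp r\xi$, so that

$$e^{-\alpha\delta}=\beta(1\pm\theta\xi).$$

The cost rate is $d=(1+c)/2$, where $c(j)=\operatorname{sign}j$, except that $c(0)=-\lambda$ when $N=2$.

The function $w(j)=\operatorname{sign}(j)(1-\lambda^{|j|})$ satisfies $w=qc+\beta Qw$. At interior states this follows from the definition of $\lambda$, and at the ends from the identity in (4.5). Hence $2\alpha W-1=w$.

Next let $G(j)=\sum_n\beta^nQ^n(0,j)$ and $J=\eta/[q(1+\lambda)]$. We claim that

$$G(j)=J\lambda^{|j|}\ \text{ at interior states},\qquad G(j)=J\lambda^{|j|}/\eta\ \text{ at the ends}.$$

The same two identities show that this vector satisfies $G(j)=\beta\sum_iG(i)Q(i,j)$ for $j\ne0$. Its total mass is $1/q$, so it also satisfies $G(0)=1+\beta\sum_iG(i)Q(i,0)$. These equations determine $G$.

Write $j'$ for the next state and put

$$h(j)=E_j[\xi w(j')]=E_j[\xi(w(j')-w(j))]\in[0,\eta].$$

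We have $G(j)Q(j,i)=J\lambda^{|j|}/2$ for each neighbour $i$ of $j$. Summing over edges gives

$$\sum_jG(j)h(j)=\frac J2\sum_{s=1}^2\sum_{i<n_s}(\lambda^i+\lambda^{i+1})(\lambda^i-\lambda^{i+1})=\frac J2\big(2-\lambda^{2n_1}-\lambda^{2n_2}\big),$$

where $i$ starts at $0$. This equals $J(1-\lambda^{N-1})$ for odd $N$ and $J(1-\lambda^{N-1}/\beta)$ for even $N$. By (4.5), $q=o(\eta)$ and $\beta\theta J\sim\alpha\ell$. Also, the ratio of $1-e^{-us}$ to $1-e^{-s}$ lies between $1$ and $u$ for all $s,u>0$. Therefore, uniformly in $N$,

$$\beta\theta\sum_jG(j)h(j)=(1+o(1))\,\alpha\Phi_N.\tag{4.6}$$

Let $G^\pm$ be defined like $G$, with $\xi$ having mean $\pm\theta$. The function $v^\pm=2\alpha V^\pm-1$ satisfies

$$v^\pm(j)=qc(j)+\beta E_j[(1\pm\theta\xi)v^\pm(j')].$$

Subtracting the equation for $w$ and iterating, we obtain

$$2\alpha[V^\pm(0)-W(0)]=\pm\beta\theta\sum_jG^\pm(j)h(j).\tag{4.7}$$

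Finally, apply Lemma (4.3) to the same dynamics with cost rate $h/\eta$. For small $\alpha$ it gives

$$\Big|\sum_j(G^\pm-G)(j)h(j)\Big|\le(\eta/q)\,\alpha\Phi_N.$$

Since $\theta\eta/q=O(\sqrt\alpha)$, the lemma follows from (4.6) and (4.7). ∎

*Proof of Theorem* (4.2). Let $f$ be a minimizer in (1.1), and let $f^*\in\mathbb F$ be optimal for $V_\alpha$. Since $W_\alpha(f,x)\le W_\alpha(f^*,x)$,

$$V_\alpha(f,x)-V_\alpha(x)\le[V_\alpha(f,x)-W_\alpha(f,x)]+[W_\alpha(f^*,x)-V_\alpha(f^*,x)].$$

The policy $f$ can be chosen from the marginal data alone. Hence Lemma (4.3) gives $L_N^*\le L_N\le(1+o(1))\Phi_N$. Both optimal costs are attained in $\mathbb F$, so it also gives $2e_N\le(1+o(1))\Phi_N$.

For finite $N$, Lemma (4.4) gives the lower bound on $e_N$. To bound $L_N^*$, take the construction of that lemma with $k$ actions. In model $i\in\{1,\dots,k\}$, action $i$ uses $\delta=\tau+r\xi$ and all other actions use $\delta=\tau-r\xi$. In model $0$, all actions use $\delta=\tau-r\xi$. These models have the same marginal data. Every policy costs $V^+(0)$ in model $0$, and the optimal cost in model $i\ge1$ is at most $V^-(0)$.

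Fix a policy $\pi$ and an integer $n$. In model $0$, some action $i$ is used during the first $n$ stages with probability at most $n/k$. Models $0$ and $i$ agree until action $i$ is used. The first $n$ stages cost at most $n\tau$, and the later ones have expected discounted cost at most $\beta^n/\alpha$. So in model $i$,

$$V_\alpha(\pi,0)\ge V^+(0)-\beta^n/\alpha-n^2\tau/k.$$

Letting $k\to\infty$ and then $n\to\infty$, we get

$$L_N^*\ge V^+(0)-V^-(0)=(1+o(1))\Phi_N.$$

The lower bounds for $N=\infty$ follow because $e_N$ and $L_N^*$ increase with $N$, the estimates are uniform, and $\Phi_N\uparrow\Phi_\infty$. ∎

*Remark* (4.8).

a. Two actions suffice for the lower bound on $L_N$. In model $1$ with $k=2$, both actions minimize in (1.1), and the choice $f\equiv2$ loses at least $V^+(0)-V^-(0)$.

b. The lower bound on $L_N^*$ remains valid, with the same proof, for policies that observe past holding times and try to learn the dependence.

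## 5. The average case

Costs may now be unbounded. Let $\mathcal H$ be a nonempty uniformly integrable family of laws on $[0,\infty)$ that satisfy Assumption (2.1) with common constants. Their means lie in an interval $[\tau_{\min},\tau_{\max}]\subset(0,\infty)$. A **model over $\mathcal H$** is an SMCM with $H(\cdot|x,a)\in\mathcal H$ on $K$ and $j^*<\infty$.

For $U=V$ or $U=W$, consider the following condition.

*Condition* B($U$). For every $x\in X$,

$$\limsup_{\alpha\downarrow0}\,\big[U_\alpha(x)-\inf_yU_\alpha(y)\big]<\infty .$$

This is the boundedness condition of [5,10], on which Assumption (5.1)(b) of [12] is modelled. (In [12] the infimum is printed with an extra factor $1-\sup_K\Delta_\alpha$, which we omit.)

THEOREM (5.1).

a. *If a model over $\mathcal H$ satisfies* B($W$)*, there is $f\in\mathbb F$ with*
$$\phi(f,x)=j^*=\lim_{\alpha\downarrow0}\alpha W_\alpha(x)\qquad\text{for all }x.$$

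b. *Suppose that some $t_0>0$ satisfies $H([0,t_0))=0$ for all $H\in\mathcal H$. Then* (a) *also holds with $V$ in place of $W$.*

c. *If there is no such $t_0$, there is a model over $\mathcal H$, with countably many states and at most two actions per state, which satisfies* B($V$) *and has the following properties:*

- $\lim_{\alpha\downarrow0}\alpha V_\alpha(x)=1$ *and* $\phi(f,x)=1$ *for all $x\in X$ and $f\in\mathbb F$;*
- $j^*=0$*;*
- *no policy, stationary or not, is average optimal.*

We need a preliminary result. It replaces the Tauberian Lemma (3.1) of [12], which fails as printed for $c_n=1$, $b_n=2n$. Put $m_\alpha=\inf_xV_\alpha(x)$.

LEMMA (5.2). *Consider a model over $\mathcal H$. Suppose that for every $\alpha>0$ there is $\gamma<1$ such that, for all $(x,a)\in K$, $\Delta_\alpha(x,a,y)\le\gamma$ for $Q(\cdot|x,a)$-almost all $y$. Then $\limsup_{\alpha\downarrow0}\alpha m_\alpha\le j^*$.*

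*Proof.* Fix $\alpha$, $\pi$ and $x$ with $\phi(\pi,x)<\infty$, and write $E=E_x^\pi$. Then $EZ_n=O(n)$. Put

$$R_n=\sum_{k\ge n}e^{-\alpha(T_k-T_n)}C_\alpha(x_k,a_k).$$

Conditioning on all states and actions gives $ER_n\le\sum_k\gamma^kEC(x_{n+k},a_{n+k})$. Hence

$$\sum_{n<M}ER_n\le\sum_k\gamma^kEZ_{M+k}=O(M),$$

so $ER_n$ is bounded along a subsequence.

Given the history up to $x_{n+1}$ and the holding time $\delta_{n+1}$, the mean of $R_{n+1}$ is the discounted cost of a shifted policy. It is therefore at least $m_\alpha$. Since

$$R_n=C_\alpha(x_n,a_n)+R_{n+1}-(1-e^{-\alpha\delta_{n+1}})R_{n+1},$$

we get

$$\alpha m_\alpha E\tau_\alpha(x_n,a_n)\le EC(x_n,a_n)+ER_{n+1}-ER_n.$$

Summing over $n$ gives

$$\alpha m_\alpha\inf_K(\tau_\alpha/\tau)\,ET_n\le EZ_n+ER_n.$$

Divide by $ET_n$ and pass to the subsequence to obtain $\alpha m_\alpha\inf_K(\tau_\alpha/\tau)\le\phi(\pi,x)$. Finally,

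$$0\le\tau-\tau_\alpha\le\int\min(t,\alpha t^2/2)\,H(dt|x,a),$$

and the right side tends to zero uniformly on $K$, by uniform integrability. ∎

*Proof of Theorem* (5.1)(a) *and* (b). The hypothesis of Lemma (5.2) holds for the decoupled model, by Assumption (2.1). In case (b) it holds for the original model, with $\gamma=e^{-\alpha t_0}$. By Remark (3.1), it suffices to treat a model satisfying that hypothesis and B($V$). The rest is the usual passage to the limit, as in [5,12].

Choose $\alpha_n\downarrow0$ with $\alpha_nm_{\alpha_n}\to g:=\liminf_{\alpha\downarrow0}\alpha m_\alpha$. Put $u_n=V_{\alpha_n}-m_{\alpha_n}\geq 0$ and $u=\liminf_nu_n<\infty$. Fix $x$. By (3.3), there are $a_n\in A(x)$ with

$$u_n(x)+\alpha_nm_{\alpha_n}\tau_{\alpha_n}(x,a_n)=C_{\alpha_n}(x,a_n)+\int\Delta_{\alpha_n}(x,a_n,y)u_n(y)Q(dy|x,a_n).$$

Pass to a subsequence along which $u_n(x)\to u(x)$. Then $D(x,a_n)$ is bounded, so we may also assume that $a_n\to a\in A(x)$. The function $\tau(x,\cdot)$ is continuous, being the uniform limit of $\tau_\alpha(x,\cdot)$. Thus the left side tends to $u(x)+g\tau(x,a)$.

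For $n\ge k$, bound the right side below by replacing $\alpha_n$ with $\alpha_k$ and $u_n$ with $\inf_{i\ge k}u_i$. Let $n\to\infty$, using Lemma (3.2)(a), and then let $k\to\infty$, using monotone convergence. This gives

$$u(x)+g\tau(x,a)\ge C(x,a)+\int u(y)Q(dy|x,a).\tag{5.3}$$

The pairs $(x,a)$ satisfying (5.3) form a Borel set whose $x$-sections are nonempty and compact. Such a set contains the graph of some $f\in\mathbb F$ [7, Theorem 18.18]. Iterating (5.3) gives $E_x^fZ_n\le u(x)+gE_x^fT_n$. Hence, by Lemma (5.2),

$$j^*\le\phi(f,x)\le g\le\limsup_{\alpha\downarrow0}\alpha m_\alpha\le j^*.$$

Condition B($V$) now gives $\alpha V_\alpha(x)\to j^*$. ∎

*Proof of Theorem* (5.1)(c). The idea is to let the controller avoid a running cost in exchange for a payment that comes much later in the number of transitions, but almost at once in real time.

Fix $H_0\in\mathcal H$, with mean $\tau_0$. Let $\beta_0=\int e^{-t}H_0(dt)$ and $\kappa=e\tau_0/\beta_0$. For $k\ge1$ choose $H_k\in\mathcal H$ with $p_k:=H_k([0,2^{-k}])>0$.

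The states are the *levels* $i\ge1$, the *corridor states* $(i,k)$ with $1\le k\le i^3+1$, and an absorbing state $*$. Unless stated otherwise, $D=0$, $d=1$, and the holding time has law $H_0$ and is independent of the next state.

- At level $i$ there are two actions. *Advance* leads to $i+1$. *Borrow* has $d=0$; it leads to $(i,1)$ with probability $2^{-i}$, and back to $i$ otherwise.
- At $(i,k)$ with $k\le i^3$, the holding time has law $H_k$. The next state is $(i,k+1)$ if $\delta\le2^{-k}$, and $*$ otherwise.
- At $(i,i^3+1)$ the lump cost is $D_i=\kappa2^i/(p_1\cdots p_{i^3})$, and the next state is $*$.

*Discounted costs.* Let $\alpha\le1$. Clearly $V_\alpha(*)=1/\alpha$ and $1/\alpha\le V_\alpha(i,k)\le1/\alpha+D_i$. A complete passage through a corridor takes less than one unit of time, so

$$V_\alpha(i,1)\ge1/\alpha+\kappa2^i/e.$$

Always advancing shows that $V_\alpha(i)\le1/\alpha$. Let $m=\inf_iV_\alpha(i)$ and $\Delta=\int e^{-\alpha t}H_0(dt)\ge\beta_0$. In (3.3), advancing costs at least $(1-\Delta)/\alpha+\Delta m$. Borrowing costs at least

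$$\Delta(m+\kappa/e)\ge\Delta m+\tau_0\ge\Delta m+(1-\Delta)/\alpha .$$

Thus $m\ge1/\alpha$, and $V_\alpha(i)=1/\alpha$ at every level. This proves B($V$) and $\alpha V_\alpha(x)\to1$.

*Stationary policies.* The difference $C-\tau$ vanishes except when the controller borrows or pays a lump cost. Along its trajectory, a stationary policy borrows at no more than one level $i$, and does so $2^i$ times on average. At most one corridor is visited. Hence $E_x^fZ_n-E_x^fT_n$ is bounded, and $\phi(f,x)=1$.

*Other policies.* Start at a level $x$ and fix $j\ge x$. Advance to level $j$. At each level $i\ge j$, borrow $i$ times and then advance, for as long as no corridor has been entered. The probability of ever entering a corridor is at most $s_j=\sum_{i\ge j}i2^{-i}$.

The first $n$ stages contain at most $j+O(\sqrt n)$ advances. The expected lump cost arising from level $i$ is at most $\kappa i$, and it cannot be paid before stage $i^3$. Therefore

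$$EZ_n\le\tau_{\max}\big(s_jn+j+O(\sqrt n)\big)+\kappa\sum_{i\le n^{1/3}}i .$$

The average cost of this policy is at most $s_j\tau_{\max}/\tau_{\min}$, which tends to zero as $j\to\infty$. So $\phi(x)=0$ at every level.

No policy attains this value. One that almost surely never borrows has average cost $1$. Any other reaches $*$ with positive probability, and so has positive average cost. ∎

*Remark* (5.4). Part (c) applies when $\mathcal H$ consists of a single exponential law, or of the uniform law on $[0,1]$. In these examples the holding times are independent and identically distributed under every policy. Thus neither Assumption (2.1) nor moment bounds can justify the vanishing discount method based on (3.3). By Lemma (5.2) and the proof above, it is enough to add that Assumption (2.1) holds conditionally on the next state.

## Appendix

*Proof of Lemma* (3.2). We use the following fact [9, Chapter 11, Section 4]: if probability measures $Q_n$ converge setwise to $Q$ and uniformly bounded functions $g_n$ converge pointwise to $g$, then $\int g_ndQ_n\to\int g\,dQ$.

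The function

$$\Delta_\alpha(x,a,y)=\alpha\int_0^\infty e^{-\alpha t}F([0,t]|x,a,y)\,dt$$

is continuous in $a$. The quoted fact gives the continuity statement in (a), and also the continuity of $H([0,t]|x,\cdot)$. Truncation gives lower semicontinuity for unbounded $v$.

For (b), let $\beta=\sup_K\Delta_\alpha$. Complete the kernel $\beta^{-1}\Delta_\alpha(x,a,y)Q(dy|x,a)$ by a cost-free absorbing state. Then $V_\alpha(\pi,x)$ is the $\beta$-discounted cost in a Borel Markov control model. Its one-stage cost $C_\alpha$ is nonnegative and inf-compact in $a$, and its transition law is setwise continuous in $a$. For such models the value function is measurable and satisfies the optimality equation, a measurable minimizer exists, and every measurable minimizer is optimal [2]. Apply this to the original and to the decoupled model. ∎

*Proof of Lemma* (4.3). Fix $f$ and $x$, and suppress the action from the notation. Write

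$$v(z)=\alpha V_\alpha(f,z)\in[0,1],\qquad \Delta(z)=\Delta_\alpha(z,f(z)),\qquad q=1-\Delta.$$

Let $P_z$ be the joint law of the holding time $\delta$ and the next state $z'$, with expectation $E_z$. Put $Y=e^{-\alpha\delta}/\Delta(z)$ and $v'=v(z')$. Then $E_zY=1$ and

$$v(z)=q(z)d(z)+\Delta(z)E_z[Yv'].\tag{A.1}$$

*Step 1. Bounds on $Y$.* Let $\rho=e^{\alpha r}-1$, and take $\alpha$ so small that $\rho<1$. We have $Y=e^{-\alpha(\delta-\tau)}/E_ze^{-\alpha(\delta-\tau)}$. By convexity, the denominator lies in $[1,\cosh\alpha r]$. Hence $1-\tanh\alpha r\le Y\le e^{\alpha r}$.

On $[\tau-r,\tau+r]$, the variable $Y$ is a Lipschitz function of $\delta$ with constant $\alpha(1+\rho)$. Moreover, $q/\Delta\ge\alpha E_z[\delta Y]\ge\alpha\tau(1-\rho)$. With (4.1), these facts give

$$|Y-1|\le\rho,\qquad\Delta(z)E_z(Y-1)^2\le2\varepsilon^2q(z),\tag{A.2}$$

where $\varepsilon^2=\alpha b(1+\rho)^2/[2(1-\rho)]$. Note that $\varepsilon=(1+O(\alpha))\alpha\ell$ and $\rho=(1+O(\alpha))\alpha r$.

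*Step 2. The error as a signed measure.* Define the finite measures

$$G(B)=\sum_nE_x^f\Big[1_B(x_n)\prod_{k<n}\Delta(x_k)\Big],\qquad \mu(dz)=q(z)G(dz),$$

$$\nu(dz,d\delta,dz')=\Delta(z)G(dz)P_z(d\delta,dz').$$

Then $\mu$ is a probability measure, and $\alpha W_\alpha(f,x)=\int d(z)\mu(dz)$. The measure $G$ is the sum of $\mu$ and the $z$-marginal of $\nu$. It is also the sum of the unit mass at $x$ and the $z'$-marginal of $\nu$. So, for bounded measurable $\psi$,

$$\int[\psi(z')-\psi(z)]\,d\nu=\int\psi\,d\mu-\psi(x).\tag{A.3}$$

Define a signed measure on $X$ by

$$S(B)=\int_{z\in B}(Y-1)(v'-v)\,d\nu,$$

and let $\sigma=|S|(X)<\infty$ be its total variation. By (A.1),

$$\int_{z\in B}(v'-v)\,d\nu=\int_B(v-d)\,d\mu-S(B).\tag{A.4}$$

Taking $B=X$ and using (A.3), we find

$$S(X)=v(x)-\int d(z)\mu(dz)=\alpha[V_\alpha(f,x)-W_\alpha(f,x)].\tag{A.5}$$

It remains to bound $\sigma$.

*Step 3. Crossings of a level.* For $y\in[0,1]$ let $B^+=\{v>y\}$ and $B^-=\{v\ge y\}$. Put $u^\pm(y)=1-\mu(B^\pm)$ and

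$$\Lambda^\pm(y)=\int\big[1_{z\notin B^\pm}(v'-y)_++1_{z\in B^\pm}(y-v')_+\big]\,d\nu .$$

With $B=B^\pm$, the integrand equals $(v'-y)_+-(v-y)_+-1_{z\in B}(v'-v)$. Hence (A.3), (A.4) and (A.5) give

$$\Lambda^\pm(y)=\int_B(d-y)\,d\mu-(v(x)-y)_++S(B)$$

and

$$\Lambda^\pm(y)=\int_{B^c}(y-d)\,d\mu-(y-v(x))_+-S(B^c).$$

Since $0\le d\le1$, it follows that

$$\Lambda^\pm(y)\le\Psi(y,u^\pm(y))+\sigma,\qquad\Psi(y,u):=\min\{yu,(1-y)(1-u)\}\le\tfrac14.\tag{A.6}$$

Integration over $y$ gives

$$\int(v'-v)^2d\nu=2\int_0^1\Lambda^+(y)\,dy\le\tfrac12+2\sigma.$$

By the Cauchy–Schwarz inequality and (A.2), $\sigma^2\le\varepsilon^2(1+4\sigma)$. Therefore

$$\sigma\le\varepsilon+4\varepsilon^2=O(\sqrt\alpha).\tag{A.7}$$

For a single level,

$$|S|(v=y)\le\rho\int_{v=y}\big[(v'-y)_++(y-v')_+\big]d\nu\le\rho\,[\Lambda^+(y)+\Lambda^-(y)].\tag{A.8}$$

Suppose that $N$ is finite. The first term of the integrand vanishes at the largest value of $v$, and the second at the smallest. Summing over the values of $v$, we obtain

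$$\sigma\le2(N-1)\rho\big(\tfrac14+\sigma\big)=\big(\tfrac12+O(\sqrt\alpha)\big)(N-1)\alpha r.\tag{A.9}$$

*Step 4. Two bounds on an interval of levels.* Let $k=\lceil\alpha^{-1/3}\rceil$. Let $0=y_0<\dots<y_n=1$ consist of the multiples of $1/k$ in $[0,1]$ and the quantiles $\inf\{y:u^+(y)\ge i/k\}$, $0<i<k$. Then $n\le2k$. Each interval $I_j=(y_{j-1},y_j)$ has length $l_j\le1/k$ and mass $\mu_j:=\mu(v\in I_j)\le1/k$. By (A.6) and (A.8), the levels $y_0,\dots,y_n$ contribute $O(k\rho)=O(\alpha^{2/3})$ to $\sigma$.

Put $S_j=|S|(v\in I_j)$ and

$$\Psi_j(t)=\Psi\big(y_{j-1}+tl_j,\ u^+(y_{j-1})+t\mu_j\big),\qquad0\le t\le1.$$

The function $\Psi$ is 1-Lipschitz in each variable on the unit square. So (A.6) gives, for all $y\in I_j$ and all $t$,

$$\Lambda^\pm(y)\le\Psi_j(t)+\zeta,\qquad\zeta:=2/k+\sigma=O(\alpha^{1/3}).$$

If $v$ takes $N_j<\infty$ values in $I_j$, then (A.8) yields the first bound,

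$$S_j\le2\rho N_j(\Psi_j(t)+\zeta).\tag{A.10}$$

For the second bound, let $\bar v$ be the point of $[y_{j-1},y_j]$ nearest to $v'$. When $v\in I_j$,

$$|v'-v|=|\bar v-v|+(v'-y_j)_++(y_{j-1}-v')_+ .$$

Also,

$$\int_{v\in I_j}(\bar v-v)^2d\nu\le2\int_{I_j}\Lambda^+(y)\,dy\le2l_j(\Psi_j(t)+\zeta).$$

Apply the Cauchy–Schwarz inequality and (A.2) to the term $|\bar v-v|$, and use $|Y-1|\le\rho$ for the other two terms. This gives

$$S_j\le2\varepsilon\sqrt{l_j\mu_j(\Psi_j(t)+\zeta)}+\rho[\Lambda^+(y_j)+\Lambda^+(y_{j-1})].$$

Where $y+u<1$ we have $\Psi=yu$, so $\Psi_j'=l_ju+\mu_jy\ge2\sqrt{l_j\mu_j\Psi_j}$. Where $y+u>1$, the same inequality holds for $-\Psi_j'$. Thus, for all but at most one $t\in(0,1)$,

$$S_j\le\varepsilon|\Psi_j'(t)|+\omega_j,\qquad\omega_j:=\varepsilon(l_j+\mu_j)\sqrt\zeta+2\rho\big(\tfrac14+\sigma\big).\tag{A.11}$$

The remainders satisfy $\sum_j\omega_j=O(\alpha^{2/3})$.

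*Step 5. Combining the bounds.* The segments defining the $\Psi_j$ lie, in order, on a path from $(0,0)$ to $(1,1)$ that is nondecreasing in both coordinates. Along it $\Psi$ first increases and then decreases, staying in $[0,\frac14]$. So, for every measurable $g\ge0$,

$$\sum_j\int_0^1g(\Psi_j(t))|\Psi_j'(t)|\,dt\le2\int_0^{1/4}g(s)\,ds.\tag{A.12}$$

With $g=1$, (A.11) gives $\sigma\le\varepsilon/2+O(\alpha^{2/3})$. This proves the lemma for $N=\infty$.

For finite $N$, fix $p\in(0,\frac14]$. Take the convex combination of (A.10) and (A.11) that gives (A.10) the weight $\min\{1,p/(\Psi_j(t)+\zeta)\}$. Then

$$S_j\le2\rho N_jp+\varepsilon\Big(1-\frac p{\Psi_j(t)+\zeta}\Big)_+|\Psi_j'(t)|+\omega_j .$$

Integrate over $t$ and sum over $j$. By (A.12) and $\sum_jN_j\le N$,

$$\begin{aligned}\sigma&\le2\rho Np+2\varepsilon\Big[\zeta+\int_p^{1/4}\Big(1-\frac ps\Big)ds\Big]+O(\alpha^{2/3})\\&=2\rho Np+2\varepsilon\Big[\frac14-p-p\log\frac1{4p}\Big]+O(\alpha^{2/3}).\end{aligned}$$

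The choice $p=\frac14e^{-N\rho/\varepsilon}$ gives

$$\sigma\le\frac\varepsilon2\big(1-e^{-N\rho/\varepsilon}\big)+O(\alpha^{2/3}).$$

Replacing $N$ by $N-1$ changes the main term by at most $\rho/2$. That term is increasing and homogeneous of degree one in $(\varepsilon,\rho)$. Hence

$$\sigma/\alpha\le\tfrac12\Phi_N+O(\alpha^{-1/3}).\tag{A.13}$$

If $(N-1)r/\ell\le\alpha^{1/12}$, then $(N-1)r=(1+O(\alpha^{1/12}))\Phi_N$, and the lemma follows from (A.5) and (A.9). Otherwise $\Phi_N$ is at least a constant times $\alpha^{-5/12}$, and the lemma follows from (A.5) and (A.13). ∎

*Remark* (A.14). The bound (A.7) uses only the second inequality in (A.2). Suppose that the first condition in (4.1) is replaced by $\tau\le M$, which permits exponential holding times. Then

$$\Delta E_z(Y-1)^2\le\alpha^2b\tau e^{\alpha M},\qquad q\ge\alpha\tau[1-\alpha(b+M)/2].$$

So the loss is still at most $(2+o(1))\ell$, where $o(1)$ now depends on $b$ and $M$. We have not determined the best constant for this class.

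## REFERENCES

[1] T. BERG, O. ORDENTLICH AND O. SHAYEVITZ, *Statistical inference with limited memory: a survey,* arXiv:2312.15225.

[2] E. A. FEINBERG AND P. O. KASYANOV, *MDPs with setwise continuous transition probabilities,* Oper. Res. Lett. **49** (2021) 734–740.

[3] E. A. FEINBERG, P. O. KASYANOV AND N. V. ZADOIANCHUK, *Average cost Markov decision processes with weakly continuous transition probabilities,* Math. Oper. Res. **37** (2012) 591–607.

[4] M. E. HELLMAN AND T. M. COVER, *Learning with finite memory,* Ann. Math. Statist. **41** (1970) 765–782.

[5] O. HERNÁNDEZ-LERMA, *Average optimality in dynamic programming on Borel spaces: unbounded costs and controls,* Systems Control Lett. **17** (1991) 237–242.

[6] A. JAŚKIEWICZ, *On the equivalence of two expected average cost criteria for semi-Markov control processes,* Math. Oper. Res. **29** (2004) 326–338.

[7] A. S. KECHRIS, *Classical Descriptive Set Theory,* Springer-Verlag, 1995.

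[8] C. A. O'CINNEIDE, *Entrywise perturbation theory and error analysis for Markov chains,* Numer. Math. **65** (1993) 109–120.

[9] H. L. ROYDEN, *Real Analysis,* 2nd ed., Macmillan, 1968.

[10] M. SCHÄL, *Average optimality in dynamic programming with general state space,* Math. Oper. Res. **18** (1993) 163–172.

[11] L. I. SENNOTT, *Average cost semi-Markov decision processes and the control of queueing systems,* Probab. Eng. Inform. Sci. **3** (1989) 247–272.

[12] O. VEGA-AMAYA, *Average optimality in semi-Markov control models on Borel spaces: unbounded cost and controls,* Bol. Soc. Mat. Mexicana **38** (1993).

[13] A. WILSON, *Bounded memory and biases in information processing,* Econometrica **82** (2014) 2257–2294.
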